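# Consistency of Finite-Ensemble Filters Trained with the Energy Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble filter can be trained by scoring its output against simulated states. Bach, Baptista, Bröcker, Chen and Stuart (2026) proved that the training and population losses have a common long-time limit $\mathcal L_\star$ when the ensemble is infinite, the parameter is frozen at a value that reproduces Bayes' rule, and the exact filter is ergodic. We prove the corresponding statement for the filter that training returns. For dissipative models with nondegenerate noise, empirical minimizers over growing classes of clamped networks attain $\mathcal L_\star$ and converge to the Bayesian filter, using finite ensembles and as little as one trajectory. We do not assume realizability, filter stability or propagation of chaos. The proof rests on an oracle inequality with an explicit effective sample size, which we show is optimal up to a logarithm. For the doubling-angle model, we also show that the smallest excess score of any $N$-member analysis map has order exactly $1/N$.

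**Keywords:** data assimilation, ensemble filter, proper scoring rules, empirical risk minimization, oracle inequality

## 1 Introduction

The *Bayesian filter* is the conditional law of the hidden state of a dynamical system given the observations collected so far. Ensemble filters approximate it by $N$ equally weighted particles, which are moved by the dynamics and then corrected by an analysis map. In the proper scoring ensemble filter of Bach et al. (2026), this map is a network with parameter $\theta$. It is trained on $M$ simulated trajectories of length $J$ by minimizing the average energy score $\mathcal L_{J,M,N}(\theta)$.

The main theorem of that paper (its Subsection 3.2) takes $N=\infty$ and supposes that some $\theta_B$ implements Bayes' rule exactly. If the state and the exact filter are jointly ergodic, then
$$\lim_{J\to\infty}\mathcal L_{J,M,\infty}(\theta_B)=\lim_{J\to\infty}\mathcal L_{J,\infty,\infty}(\theta_B)=\mathcal L_\star\quad\text{a.s.}\tag{1.1}$$
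The ergodicity is derived there from an unproved stability hypothesis. The authors note that (1.1) covers neither empirical minimizers nor finite ensembles. They expect such results to need further hypotheses, for example time-uniform propagation of chaos.

We prove (1.1) for finite, growing ensembles, with $\theta_B$ replaced by the trained parameter, and without these hypotheses. We require only that the algorithm injects nondegenerate forecast noise and clamps its output to a bounded set, which may grow with $J$.

Subsection 1.1 discusses earlier work, Subsection 1.2 fixes notation, and Subsection 1.3 lists the results. Subsection 1.4 shows by example that the passage to minimizers can fail.

### 1.1 Literature Review

#### 1.1.1 Long-time behavior of filters

Del Moral and Guionnet (2001) proved time-uniform convergence of particle filters under strong mixing, and van Handel (2009) obtained time-averaged convergence under weaker conditions. The optimal long-run loss under partial information is studied by van Handel (2014). Jorgensen et al. (2026) establish propagation of chaos for transport ensemble filters on finite horizons. These results do not concern filters selected from training data.

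#### 1.1.2 Learning filters and recursions

The population-level principle behind scoring-rule training is in Bach et al. (2024, Section 10.3). Bishop and Bonilla (2023) approximate filters by recurrent networks, uniformly in time for a restricted class of models. Du et al. (2023) bound the excess risk of transformer predictors under stability and robustness conditions. Pacchiardi et al. (2024) prove consistency of scoring-rule minimizers for forecasters that read a fixed window of the past.

Two ideas that we use come from the theory of noisy recurrent networks. Gaussian noise forces a bounded recursion to forget its past (Maass and Sontag, 1999), and it makes covering numbers depend only mildly on the horizon (Fathollah Pour and Ashtiani, 2023). McGoff and Nobel (2020) relate overfitting of deterministic dynamical models to their entropy. Our concentration argument adapts the blocking method of Yu (1994).

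#### 1.1.3 Finite-point approximation

Optimally placed points approximate a fixed law in energy distance faster than independent samples do (Mak and Joseph, 2018; Colasanto et al., 2026). Our proof that an ensemble filter cannot in general realize this gain uses an inequality of Han and Niles-Weed (2024).

### 1.2 Notation

We write $\mathcal P(K)$ for the probability measures on $K$ and $W_1$ for the Wasserstein distance. Total variation (TV) is normalized to lie in $[0,1]$. We set $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$, and $\Phi$ is the standard normal distribution function. The empirical measure of $\mathbf x=(x^{(1)},\dots,x^{(N)})$ is $q_{\mathbf x}$, and $[y]_1$ is the first coordinate of $y$. Positive constants $c,C$ may change from line to line.

### 1.3 Contributions and Overview

1. **A uniform long-time limit.** For each finite $N$, the noise-averaged training loss and the population loss converge to the same limit, uniformly in $\theta$ (Theorem 4).
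2. **An oracle inequality.** Empirical minimizers compete with the best filter in the class, for all finite $J,M,N$ (Theorem 5).
3. **Consistency without realizability.** Trained networks attain $\mathcal L_\star$ and recover the Bayesian filter (Theorem 7). This is the main result.
4. **Lower bounds.** The effective sample size is sharp up to a logarithm (Theorem 9). For the doubling-angle model, no analysis map beats the Monte Carlo rate in $N$ (Theorem 10).

Section 2 gives the setting, Section 3 the consistency theory, and Section 4 the lower bounds. Section 5 discusses limitations, and Appendix A contains three auxiliary lemmas.

### 1.4 An Illustrative Overfitting Example

**Example 1.** Let $v_{j+1}=v_j/2+\xi_j$ and $y_j=v_j+\eta_j$, with scalar Gaussian noises. Fix $0<\kappa<R$. For $\theta\in[0,2\pi]$, let the analysis map send every particle to $R\sin(\theta+8\pi m/\kappa)$, where $m$ is the forecast mean. Freeze the initial ensemble and the forecast noise. The common particle position then satisfies
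$$x_{j+1}(\theta)=R\sin\bigl(\theta+4\pi x_j(\theta)/\kappa+c_j\bigr),$$
where $c_j$ does not depend on $\theta$.

Let $T_j\subset[-R,R]$ be a closed interval of length $\kappa$ containing the point of $[-R,R]$ nearest to $v_j$. Some compact interval $I_1$ satisfies $x_1(I_1)=T_1$. If $x_j(I_j)=T_j$, the phase above varies over $I_j$ by at least $4\pi-2\pi$. Hence some compact interval $I_{j+1}\subset I_j$ satisfies $x_{j+1}(I_{j+1})=T_{j+1}$. It follows that
$$\limsup_{J\to\infty}\ \min_\theta\mathcal L_{J,1,N}(\theta)\le\kappa+\mathbb E(|v_0|-R)_+\quad\text{a.s.},$$
where $v_0$ has the stationary law. For small $\kappa$ and large $R$ this is less than $\mathcal L_\star$. Training therefore prefers a filter that ignores the observations to the Kalman filter.

We shall see that either of two measures removes this failure: averaging over the forecast noise, or restricting the parameters to finite precision.

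## 2 Background

Subsection 2.1 introduces the model, Subsection 2.2 the filters, and Subsection 2.3 the score and the objectives.

### 2.1 The Filtering Problem

The state $v_j\in\mathbb R^d$ and the observation $y_j\in\mathbb R^{d_y}$ satisfy
$$v_{j+1}=\Pi(\Psi(v_j)+\xi_j),\qquad y_j=h(v_j)+\eta_j.\tag{2.1}$$
The noises $\xi_j\sim\mathsf N(0,\Sigma)$ and $\eta_j\sim\mathsf N(0,\Gamma)$ are independent, and $\Sigma,\Gamma$ are positive definite. The map $\Psi$ is locally Lipschitz and $h$ is measurable. The map $\Pi$ is either the identity (the *Euclidean case*) or reduction modulo one into $[0,1)^d$ (the *periodic case*).

Write $\mathsf P$ for the state kernel, $p(x,\cdot)$ for its density, and $g(y\mid v)$ for the observation density. Let $\mathsf Q\nu$ be the law of $(v,h(v)+\eta)$ when $v\sim\nu$. The filtering distribution is $\pi_j=\operatorname{Law}(v_j\mid y_1,\dots,y_j)$.

**Assumption 1 (in force throughout).** The kernel $\mathsf P$ has an invariant law $\mu$ with finite first moment. The *data* are $M$ independent trajectories of (2.1) with $v_0\sim\mu$.

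The measures $\mathsf P(x,\cdot)$ are mutually equivalent, so the stationary process $(v_j,y_j)$ is ergodic. We extend it to $j\in\mathbb Z$ when convenient.

**Assumption 2.** The map $h$ grows at most polynomially. In the Euclidean case, $\|\Psi(x)\|\le c_1\|x\|+c_2$ with $c_1<1$.

Under Assumption 2, $\mu$ exists and has all moments. Harris' theorem (Meyn and Tweedie, 2009) gives $\tau\ge1$ such that
$$\beta(t):=\int\|\mathsf P^t(x,\cdot)-\mu\|_{\rm TV}\,\mu(dx)\le2e^{-t/\tau}.\tag{2.2}$$
This covers the doubling-angle model and the noisy Lorenz '63 and Lorenz '96 flows; see Bach et al. (2026, Appendix B.3).

### 2.2 Ensemble Filters

Fix a compact convex set $K\subset\mathbb R^d$. An *analysis map* is a measurable function $\mathfrak B(z;y,\rho)\in K$ of a forecast pair $z=(\hat v,\hat y)$, an observation $y$, and an empirical measure $\rho$. Given $\mathbf x_{j-1}\in K^N$, the filter computes
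$$\mathbf z_j\sim\mathsf R(\mathbf x_{j-1},\cdot):=\bigotimes_{n=1}^N\mathsf Q\mathsf P\delta_{x_{j-1}^{(n)}},\qquad x_j^{(n)}=\mathfrak B(z_j^{(n)};y_j,q_{\mathbf z_j}).\tag{2.3}$$
We abbreviate the second step to $\mathbf x_j=\mathfrak B(\mathbf z_j,y_j)$. This is the recursion of Bach et al. (2026), with their training clamp also applied at test time.

We consider families $(\mathfrak B_\theta)_{\theta\in\Theta}$ that are pointwise continuous in $\theta$, where $\Theta$ is a compact subset of a Euclidean space with the maximum norm. The output at time $j$ is $q_j^\theta=q_{\mathbf x_j}$.

The initial ensemble has any fixed law on $K^N$. Together with the forecast noise it forms the *algorithmic noise*, which is independent of the data and independent across trajectories. It may be shared by all $\theta$ or drawn independently for each.

Let $\Lambda\ge1$ be a Lipschitz constant of $\Psi:K\to(\mathbb R^d,\|\cdot\|_\Sigma)$, and define
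$$\Delta=\max_{a,a'\in K}\|\Psi(a)-\Psi(a')\|_\Sigma,\qquad\epsilon_N=2\Phi(-\Delta\sqrt N/2),\qquad n_{\rm eff}=M\max\{1,J\epsilon_N\}.\tag{2.4}$$
We call $n_{\rm eff}$ the *effective sample size*. Every $\mathsf Q\mathsf Pq$ with $q\in\mathcal P(K)$ is bounded above by the finite measure
$$\bar\rho(d\hat v,d\hat y)=\sup_{x\in K}p(x,\hat v)\,g(\hat y\mid\hat v)\,d\hat v\,d\hat y.$$

### 2.3 The Energy Score

The energy score (Gneiting and Raftery, 2007) is
$$\mathsf S(q,v)=\int\|x-v\|\,q(dx)-\frac12\iint\|x-x'\|\,q(dx)q(dx').$$
We use its standard half-space representation. For a unit vector $u$ and $t\in\mathbb R$, let $F_q(u,t)=q\{x:u\cdot x\le t\}$. Let $\lambda$ be $c_d$ times the product of the uniform law of $u$ and Lebesgue measure, where $c_d=1/\mathbb E|[u]_1|$. The half-spaces separating $x$ from $x'$ have $\lambda$-measure $\|x-x'\|$. Consequently,
$$\mathsf S(q,v)=\mathsf D^2(q,\delta_v),\qquad\text{where }\mathsf D(q,q'):=\|F_q-F_{q'}\|_{L^2(\lambda)}.$$
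The metric $\mathsf D$ is the energy distance, up to normalization. Set $w=c_d\operatorname{diam}K$.

**Lemma 2.** *(i) Let $q$ be $\mathcal G$-measurable and $\pi=\operatorname{Law}(v\mid\mathcal G)$, both with finite first moments. Then $\mathbb E[\mathsf S(q,v)\mid\mathcal G]=\mathbb E[\mathsf S(\pi,v)\mid\mathcal G]+\mathsf D^2(q,\pi)$.*

*(ii) For $q,q'\in\mathcal P(K)$ and all $v\in\mathbb R^d$,*
$$|\mathsf S(q,v)-\mathsf S(q',v)|\le\min\{w,\ 2W_1(q,q'),\ 2\sqrt w\,\mathsf D(q,q')\}.$$

*Proof.* Part (i) is Pythagoras' identity, because $\mathbb E[F_{\delta_v}\mid\mathcal G]=F_\pi$. In (ii), the two integrands differ by at most $\min\{1,2|F_q-F_{q'}|\}$. The function $F_q-F_{q'}$ vanishes outside a set of $\lambda$-measure at most $w$, and its $L^1(\lambda)$ norm is at most $W_1(q,q')$. The last bound follows by Cauchy–Schwarz. ∎

The realized, noise-averaged and population objectives are
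$$\mathcal L_{J,M,N}(\theta)=\frac1{JM}\sum_{m=1}^M\sum_{j=1}^J\mathsf S(q^\theta_{j,m},v_{j,m}),\qquad\bar{\mathcal L}_{J,M,N}=\mathbb E[\mathcal L_{J,M,N}\mid\text{data}],\qquad\mathcal L_{J,\infty,N}=\mathbb E\mathcal L_{J,M,N}.$$
The second is the target of a stochastic optimizer that redraws the algorithmic noise on every pass through the data.

Let $\ell_j=\mathbb E\mathsf S(\pi_j,v_j)$. By stationarity and Lemma 2(i), $\ell_j$ is nonincreasing. We define $\mathcal L_\star=\lim_j\ell_j$, which is the constant in (1.1). Lemma 2(i) also identifies the *excess risk*
$$\mathcal E_{J,N}(\theta):=\mathcal L_{J,\infty,N}(\theta)-\frac1J\sum_{j=1}^J\ell_j=\frac1J\sum_{j=1}^J\mathbb E\mathsf D^2(q_j^\theta,\pi_j).\tag{2.5}$$
At a trained parameter, this is the mean squared distance to the Bayesian filter on a fresh trajectory.

## 3 Consistency of the Trained Filter

Subsection 3.1 proves the uniform long-time limit and Subsection 3.2 the oracle inequality. Both apply to every family of Subsection 2.2, including clamped transformers. Subsection 3.3 removes the approximation error and proves the main theorem.

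### 3.1 A Uniform Long-Time Limit

Define the one-step modulus of continuity by
$$\omega_s(y)=\sup_{\mathbf x\in K^N}\int\sup_{\|\theta-\theta'\|_\infty\le s}\ \max_n\bigl\|\mathfrak B_\theta(\mathbf z,y)^{(n)}-\mathfrak B_{\theta'}(\mathbf z,y)^{(n)}\bigr\|\ \mathsf R(\mathbf x,d\mathbf z),$$
and put $\omega(s)=\mathbb E\omega_s(y_0)$. The integrand is bounded and tends to zero pointwise as $s\to0$. Since $\mathsf R(\mathbf x,\cdot)\le\bar\rho^{\otimes N}$, dominated convergence gives $\omega(s)\to0$.

**Lemma 3.** *(i) Conditionally on the data, two runs of (2.3) from different ensembles have laws within TV distance $(1-\epsilon_N)^t$ after $t$ steps.*

*(ii) With $A=2+w\Lambda\sqrt N\min\{J,\epsilon_N^{-1}\}$,*
$$\sup_{\|\theta-\theta'\|_\infty\le s}|\bar{\mathcal L}_{J,M,N}(\theta)-\bar{\mathcal L}_{J,M,N}(\theta')|\le\frac A{JM}\sum_{m,j}\omega_s(y_{j,m}).$$

*Proof.* Two Gaussians with equal covariance and means at Mahalanobis distance $D$ are at TV distance $1-2\Phi(-D/2)\le D$. Applying $\Pi$ and $\mathsf Q$ cannot increase this distance. Hence
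$$\|\mathsf R(\mathbf x,\cdot)-\mathsf R(\mathbf x',\cdot)\|_{\rm TV}\le\min\Bigl\{1-\epsilon_N,\ \Lambda\sqrt N\max_n\|x^{(n)}-x'^{(n)}\|\Bigr\}.\tag{3.1}$$
Given the data, the ensemble is a Markov chain. By (3.1), each of its kernels contracts TV by the factor $1-\epsilon_N$, which proves (i).

For (ii), let $t_j$ be the TV distance between the conditional laws of $\mathbf z_j$ under $\theta$ and $\theta'$. Both laws are mixtures of the measures $\mathsf R(\mathbf x,\cdot)$. Thus $t_1=0$, and (3.1) gives
$$t_{j+1}\le(1-\epsilon_N)t_j+\Lambda\sqrt N\,\omega_s(y_j).$$
By Lemma 2(ii), the conditional mean scores at time $j$ differ by at most $wt_j+2\omega_s(y_j)$. Sum over $j$ and over trajectories. ∎

**Theorem 4.** *Fix $M,N\in\mathbb N$. There is a continuous function $\mathcal L_{\infty,N}$ on $\Theta$, independent of the initial ensemble, such that*
$$\sup_\Theta|\mathcal L_{J,\infty,N}-\mathcal L_{\infty,N}|\le\frac w{J\epsilon_N},\qquad\lim_{J\to\infty}\sup_\Theta|\bar{\mathcal L}_{J,M,N}-\mathcal L_{\infty,N}|=0\quad\text{a.s.}$$
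*For each fixed $\theta$, also $\mathcal L_{J,M,N}(\theta)\to\mathcal L_{\infty,N}(\theta)$ a.s.*

*Proof.* **Step 1: A fixed parameter.** Start the filter at time $-i$. By Lemma 3(i), its conditional law at time $j$ converges in TV as $i\to\infty$, to a limit that does not depend on the starting ensemble. Let $S_j(\theta)$ be the mean score against $v_j$ under this limit. The sequence $S_j(\theta)$ is stationary, ergodic and integrable, and
$$\bigl|\mathbb E[\mathsf S(q^\theta_j,v_j)\mid\text{data}]-S_j(\theta)\bigr|\le w(1-\epsilon_N)^j.$$
Put $\mathcal L_{\infty,N}(\theta)=\mathbb ES_0(\theta)$. The first bound follows, and Birkhoff's theorem gives $\bar{\mathcal L}_{J,M,N}(\theta)\to\mathcal L_{\infty,N}(\theta)$ a.s.

Given the data, revealing the next ensemble changes the conditional mean of the total score by at most $w\sum_{t\ge0}(1-\epsilon_N)^t=w/\epsilon_N$. Azuma's inequality and Borel–Cantelli therefore give $\mathcal L_{J,M,N}(\theta)-\bar{\mathcal L}_{J,M,N}(\theta)\to0$ a.s.

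**Step 2: Uniformity.** For all $J$ we have $A\le A':=2+w\Lambda\sqrt N/\epsilon_N$. Taking expectations in Lemma 3(ii) shows that $\mathcal L_{\infty,N}$ has modulus of continuity $A'\omega$. Apply Step 1 on a finite $s$-net, and apply Birkhoff's theorem to $\omega_s(y_j)$. The limit superior of the uniform error is then at most $2A'\omega(s)$ a.s. Let $s\to0$ along a sequence. ∎

This proof uses only the Lipschitz continuity of the score. With different constants, it applies to every Lipschitz score allowed by Bach et al. (2026).

### 3.2 An Oracle Inequality

Let $\Theta_s\subset\Theta$ be an $s$-net with $k$ elements. If $\Theta$ is finite, we may take $s=0$. We call $\hat\theta$ a *$\gamma$-minimizer* if it minimizes, up to an error $\gamma$, either

- the realized objective $\mathcal L_{J,M,N}$ over $\Theta_s$, or
- the noise-averaged objective $\bar{\mathcal L}_{J,M,N}$ over $\Theta$.

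Example 1 shows that minimization of the realized objective over all of $\Theta$ must be excluded.

**Theorem 5.** *Assume (2.2). Let $\delta\in(0,1)$, $\mathcal E^\circ=\min_\Theta\mathcal E_{J,N}$, and*
$$r=\frac{w\tau\log(12n_{\rm eff}/\delta)\log(18k/\delta)}{n_{\rm eff}}.$$
*There is a universal constant $C$ such that any $\gamma$-minimizer satisfies, with probability at least $1-\delta$,*
$$\mathcal E_{J,N}(\hat\theta)\le\mathcal E^\circ+C\Bigl(\sqrt{\mathcal E^\circ r}+r+\gamma+\frac{A\,\omega(s)}\delta\Bigr).$$

*Proof.* Write $\mathcal E=\mathcal E_{J,N}$ and let $\hat{\mathcal L}$ be the objective being minimized. Let $\theta^\circ$ minimize $\mathcal E$ over $\Theta_s$, and let $\tilde\theta\in\Theta_s$ be nearest to $\hat\theta$. Taking expectations in Lemma 3(ii) gives
$$\mathcal E(\theta^\circ)\le\mathcal E^\circ+A\omega(s),\qquad|\mathcal E(\hat\theta)-\mathcal E(\tilde\theta)|\le A\omega(s).\tag{3.2}$$
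With probability at least $1-\delta/3$,
$$|\hat{\mathcal L}(\hat\theta)-\hat{\mathcal L}(\tilde\theta)|\le3A\omega(s)/\delta.\tag{3.3}$$
For the realized objective this holds because $\tilde\theta=\hat\theta$. For the averaged one it follows from Lemma 3(ii) and Markov's inequality.

Lemma 11 provides random variables $Z_\theta$, $\theta\in\Theta_s$, such that $\hat{\mathcal L}(\theta)-\mathcal E(\theta)-Z_\theta$ does not depend on $\theta$. With probability at least $1-2\delta/3$, they satisfy
$$|Z_\theta|\le C\bigl(\sqrt{r\mathcal E(\theta)}+r\bigr)\quad\text{for all }\theta\in\Theta_s.\tag{3.4}$$
On these two events, $e=\mathcal E(\tilde\theta)-\mathcal E(\theta^\circ)\ge0$ obeys
$$e\le\gamma+3A\omega(s)/\delta+2C\bigl(\sqrt{re}+\sqrt{r\mathcal E(\theta^\circ)}+r\bigr).$$
Use $2C\sqrt{re}\le e/2+2C^2r$, and then (3.2). ∎

### 3.3 Neural Architecture and Consistency

We use residual networks with mean pooling, as in Zaheer et al. (2017):
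$$\mathfrak B_\theta(z;y,\rho)=\operatorname{pr}_{R'}\Bigl(\hat v+F_2\bigl(z,y,{\textstyle\int}F_1\,d\rho\bigr)\Bigr).\tag{3.5}$$
Here $F_1,F_2$ are ReLU networks with one hidden layer, and $\operatorname{pr}_{R'}$ is the projection onto $[-R',R']^d$. This is the residual map of Bach et al. (2026) with a simpler ensemble encoder.

The parameter set $\Theta(R,H)$ consists of the radius $R'\in[0,R]$ and of weights and biases in $[-H,H]$. The hidden widths and the output dimension of $F_1$ equal $H$. Accordingly $K=[-R,R]^d$. In the periodic case we take $R=1$.

One fixed network is nearly optimal for all large horizons and ensembles.

**Proposition 6.** *For every $\kappa>0$ there are a network $\theta$ of the form (3.5) and integers $J_0,N_0$ such that $\mathcal E_{J,N}(\theta)\le5\kappa$ for all $J\ge J_0$, all $N\ge N_0$ and all initial ensembles. In the periodic case one can take $R'=1$.*

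*Proof.* We construct a filter that restarts whenever the observation falls in a rare set. Its errors cannot accumulate, so no stability estimate is needed.

**Step 1: A filter with restarts.** Choose $b$ with $\ell_b\le\mathcal L_\star+\kappa$. Let
$$O=\{y:[y]_1\bmod1<\alpha\},\qquad T=\min\{t\ge0:y_{-t}\in O\}.$$
A wrapped normal density is bounded above and away from zero. Given the state path, the events $\{y_j\in O\}$ are therefore independent with probabilities in $[c\alpha,C\alpha]$. Fix $\alpha$ so small that $\mathbb E[\|v_0\|;T<b]\le\kappa$.

For $K'=[-R',R']^d$, let $G=\{v_{-t}\in K'\text{ for }0\le t\le T\}$. Conditioning on the state path gives
$$\mathbb P(G^c)\le\sum_{t\ge0}\mu(K'^c)(1-c\alpha)^t=\frac{\mu(K'^c)}{c\alpha}.$$
Since $\mu$ has a first moment, we can fix $R'$ with $\mathbb E[\sqrt d\,R'+\|v_0\|;G^c]\le\kappa$. In the periodic case, $R'=1$ gives $\mathbb P(G^c)=0$.

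Let $\mu_O=\operatorname{Law}(v_0\mid v_0\in K',\,y_0\in O)$. For a forecast law $\nu$, define
$$\mathsf F(\nu,y)=\mu_O\quad(y\in O),\qquad\mathsf F(\nu,y)(dx)\propto\mathbf 1_{K'}(x)g(y\mid x)\nu(dx)\quad(y\notin O).$$
Set $q^*_{-T}=\mu_O$ and $q^*_j=\mathsf F(\mathsf Pq^*_{j-1},y_j)$ for $-T<j\le0$.

By Bayes' rule, on $G\cap\{T=t\}$ the measure $q_0^*$ is the conditional law of $v_0$ given this event and $y_{-t+1},\dots,y_0$. Use Lemma 2(i) to compare it with $\operatorname{Law}(v_0\mid y_{-b+1},\dots,y_0)$ when $t\ge b$, and with $\delta_0$ when $t<b$. Since $0\le\mathsf S(q,v)\le\int\|x-v\|\,q(dx)$, we obtain
$$\mathbb E\mathsf S(q_0^*,v_0)\le\ell_b+2\kappa\le\mathcal L_\star+3\kappa.\tag{3.6}$$

**Step 2: Implementation by a network.** Apply Lemma 12 to $\mathsf F$. It gives networks $\theta_i$ with clamp $K'$ and integers $N_i'$ such that the one-step error satisfies $\mathbb Ee_N(y_0)\le1/i$ for all $N\ge N_i'$.

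Take any $N_i\ge N_i'$ and $j_i\ge i$. Run $\theta_i$ with $N_i$ particles from time $-j_i$ and any initial ensemble, and call the output $q^i_j$. For each fixed $j\le0$,
$$W_1\bigl(q^i_j,\mathsf F(\mathsf Pq^i_{j-1},y_j)\bigr)\to0\quad\text{in probability as }i\to\infty.$$
On $\{T=t\}$ this gives $q^i_{-t}\to\mu_O$. The map $q\mapsto\mathsf F(\mathsf Pq,y)$ is continuous on $\mathcal P(K')$, so $t$ further steps give $q_0^i\to q_0^*$ in probability on this event. Since $T<\infty$ a.s., Lemma 2(ii) and bounded convergence yield $\mathbb E\mathsf S(q_0^i,v_0)\to\mathbb E\mathsf S(q^*_0,v_0)$.

The sequences were arbitrary. By stationarity and (3.6), for some $i$ we have $\mathbb E\mathsf S(q_j^{\theta_i},v_j)\le\mathcal L_\star+4\kappa$ for all $j\ge i$, all $N\ge N_i'$ and all initial ensembles. The earlier expected scores are at most $\sqrt d\,R'+\mathbb E\|v_0\|$. Average over $j$ and use $\ell_j\ge\mathcal L_\star$. ∎

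**Theorem 7 (Consistency).** *Let Assumption 2 hold. Let $M,N,R,H$ depend on $J$, with $N,H\to\infty$ and, in the Euclidean case, $R\to\infty$. Suppose that*
$$\frac{RH^2\log^2(JMN\Lambda)}{n_{\rm eff}}\to0.\tag{3.7}$$
*Let $\hat\theta_J$ be a $\gamma_J$-minimizer in $\Theta(R,H)$, with $\gamma_J\to0$. The net consists of the parameters whose coordinates are multiples of $s=(JMN\Lambda)^{-C_0}$, where $C_0$ is a sufficiently large constant depending on the model. Then, almost surely,*
$$\mathcal E_{J,N}(\hat\theta_J)\to0\qquad\text{and}\qquad\mathcal L_{J,\infty,N}(\hat\theta_J)\to\mathcal L_\star.$$
*If $M$ is fixed, for instance $M=1$, then the training loss at $\hat\theta_J$ and the infinite-horizon loss $\mathcal L_{\infty,N}(\hat\theta_J)$ also converge to $\mathcal L_\star$ almost surely.*

*Proof.* **Step 1: The population loss.** The map (3.5) is Lipschitz in $\theta$ with constant at most $CH^C(1+\|y\|+\sum_n\|z^{(n)}\|)$. Assumption 2 then gives $\omega(s)\le C(HRN)^Cs$. Also $A\le CR\Lambda\sqrt NJ$, and (3.7) forces $R,H\le JM$ for large $J$.

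Take $\delta=J^{-2}$. If $C_0$ is large, then $A\omega(s)/\delta\to0$. There are $O(H^2)$ parameters, so $\log k\le CH^2\log(JMN\Lambda)$. Since $w\le CR$, condition (3.7) gives $r\to0$.

After padding with zeros, each network in Proposition 6 belongs to $\Theta(R,H)$ for large $J$. Hence $\mathcal E^\circ\to0$. Theorem 5 and Borel–Cantelli give $\mathcal E_{J,N}(\hat\theta_J)\to0$ a.s., and the second limit follows from (2.5).

**Step 2: Fixed $M$.** Now (3.7) implies $w/(J\epsilon_N)\to0$, so Theorem 4 gives $\mathcal L_{\infty,N}(\hat\theta_J)\to\mathcal L_\star$.

The net contains $\theta=0$, whose output is $\delta_0$ and whose excess risk is at most $\mathbb E\|v_0\|$. Almost surely, (3.2)–(3.4) hold for all large $J$. They give
$$\hat{\mathcal L}(\hat\theta_J)-\mathcal L_{J,\infty,N}(\hat\theta_J)=\frac1{JM}\sum_{m,j}\|v_{j,m}\|-\mathbb E\|v_0\|+o(1).$$
This tends to zero by Birkhoff's theorem. ∎

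**Remark 8 (Explicit schedules).** Under Assumption 2, $\Delta\le CR$, so $\epsilon_N\ge e^{-CNR^2}$. For the Lorenz flows, Grönwall's inequality gives $\log\Lambda\le CR$. For these flows and the doubling-angle model, (3.7) thus holds with $M=1$ if $NR^2=o(\log J)$ and $H\le J^{1/3}$. With $M=J$, it holds if $R\le\log J$, $H\le J^{1/3}$ and $N$ grows at most polynomially in $J$.

## 4 Lower Bounds

Subsection 4.1 shows that the dependence of $n_{\rm eff}$ on the ensemble size is unavoidable for general classes. Subsection 4.2 determines the best approximation error at a given ensemble size for the doubling-angle model.

### 4.1 The Effective Sample Size

**Theorem 9.** *Consider any Euclidean model. Let $a,a'\in K$ satisfy*
$$\Delta':=\|\Psi(a)-\Psi(a')\|_\Sigma>0,\qquad G:=\mathbb E\|a'-v_0\|-\mathbb E\|a-v_0\|>0.$$
*Define $\epsilon'$ and $n'$ as $\epsilon_N$ and $n_{\rm eff}$ in (2.4), with $\Delta'$ in place of $\Delta$. For all $J,M,N$ and $k\ge2$, there is a class of $k$ analysis maps with the following property. The exact minimizer of either training objective, with ties broken uniformly, satisfies*
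$$\mathbb P\Bigl(\mathcal E_{J,N}(\hat\theta)-\mathcal E^\circ\ge\frac G{12}\min\Bigl\{1,\sqrt{\frac{\log k}{n'}}\Bigr\}\Bigr)\ge\frac1{10}.$$

*Proof.* **Step 1: Filters that store one bit.** At each time, filter $\theta\in\{1,\dots,k\}$ receives one of three commands: $a$, $a'$ or *hold*. The first two send all particles to the named point. On *hold*, all particles go to whichever of $a,a'$ has its image under $\Psi$ closer to the forecast mean in $\|\cdot\|_\Sigma$. From time 2 on, a *hold* changes the stored point with probability $\epsilon'/2$.

Put $\alpha=\max\{1/J,\epsilon'\}$, so that $\alpha JM=n'$, and put $\zeta=\min\{1,\sqrt{\log k/(2n')}\}$. For now, suppose that all commands are independent of each other and of the states. The commands $a,a'$ have probabilities $\alpha(1+\zeta)/2$ and $\alpha(1-\zeta)/2$ for $\theta=1$. They have probability $\alpha/2$ each for $\theta\ne1$.

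Code the point $a$ as $+1$ and $a'$ as $-1$. Let $m_j$ be the mean code of filter 1 at time $j$ minus that of another filter. Then $m_0=0$ and $m_j=\alpha\zeta+(1-\alpha)(1-\epsilon')m_{j-1}$. Therefore
$$m_j\ge\alpha\zeta\sum_{i<j}(1-\alpha)^{2i}\ge\frac\zeta2\bigl(1-e^{-2j/J}\bigr).$$
The average of $m_j$ over $1\le j\le J$ is at least $\zeta/4$. So the risk of each other filter exceeds that of filter 1 by at least $G\zeta/8$.

**Step 2: Training misses the best filter.** If $\zeta$ were zero, filter 1 would be selected with probability $1/k$, by symmetry. The likelihood ratio of the commands with respect to that case has second moment $(1+\alpha\zeta^2)^{JM}\le\sqrt k$. By Cauchy–Schwarz, filter 1 is selected with probability at most $k^{-1/4}<0.85$.

**Step 3: Reading the commands from the observations.** The $k$ commands at one time can be written as a function of one uniform variable on $[0,1)$. Apply this function to $L[y_j]_1\bmod1$, which defines $k$ analysis maps. Given the states, these variables are independent. As $L\to\infty$ they converge in TV to the uniform law, uniformly in the states. Both objectives depend on the observations only through the commands, and score differences are bounded. The selection probability and the risk gap therefore converge to their values in Steps 1 and 2. Since $8\sqrt2<12$, any sufficiently large $L$ works. ∎

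The function $a\mapsto\mathbb E\|a-v_0\|$ is strictly convex, because $\mu$ has a positive density. If a pair attaining $\Delta>0$ has $G=0$, moving $a$ slightly towards $a'$ makes $G>0$. Thus $\Delta'$ can be taken equal to $\Delta$, or arbitrarily close to it in this exceptional case. In this sense Theorem 9 matches the square-root term of Theorem 5, up to constants and a factor $\sqrt{\log(12n_{\rm eff})}$.

In particular, assume (2.2), fix $K$, $M$ and $k\ge2$, and let $J=\lceil e^{cN}\rceil$ with $N\to\infty$. If $c>\Delta^2/8$, then $\mathcal E_{J,N}(\hat\theta)-\mathcal E^\circ\to0$ in probability for every sequence of classes of size $k$. If $c<\Delta^2/8$, this fails for some sequence.

### 4.2 The Doubling-Angle Model

Take the periodic model with $d=d_y=1$, $\Psi(x)=2x$ and $h(x)=\cos2\pi x$, with noise variances $\sigma_v^2$ and $\sigma_y^2$. Let $K\supset[0,1]$ be a fixed compact interval. Points placed at the quantiles $(n-\frac12)/N$ of $\pi_j$ achieve $\mathsf D^2\le1/(4N^2)$. The next theorem shows that no analysis map comes close to this.

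**Theorem 10.** *Draw the initial particles independently from $\mu$. There are $c,C>0$, depending only on $\sigma_v,\sigma_y$ and $K$, such that for all $J\ge2$ and $N\ge1$,*
$$\frac cN\le\inf_{\mathfrak B}\mathcal E_{J,N}(\mathfrak B)\le\frac CN,\qquad\frac cN\le\inf_{\mathfrak B}\mathcal L_{\infty,N}(\mathfrak B)-\mathcal L_\star\le\frac CN.$$
*The infima run over all measurable analysis maps.*

*Proof.* Write $e_j=\mathbb E\mathsf D^2(q_j,\pi_j)$. The upper bounds follow from the classical estimate in Lemma 13. For the lower bounds, it suffices to prove $e_j+e_{j+1}\ge c/N$ for every analysis map and every $j\ge1$.

The density $p$ is smooth and lies between two positive constants. Integration by parts gives
$$|q(f)-q'(f)|\le\|f'\|_{L^2(K)}\,\mathsf D(q,q')\qquad(q,q'\in\mathcal P(K)).\tag{4.1}$$

**Step 1: The forecast hides small changes in the ensemble.** We use the following consequence of Han and Niles-Weed (2024, Theorem 1.2(3)). Suppose that $\chi^2(P_m\|P_n)\le D$ for all $m,n\le N$, and let $\bar P=N^{-1}\sum_nP_n$. Then the average $\mathbb S$ of $\bigotimes_nP_{\sigma(n)}$ over all permutations $\sigma$ satisfies
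$$1+\chi^2(\mathbb S\|\bar P^{\otimes N})\le(1+D)^{1+D}.$$
We apply it to $P_n=\mathsf Q\mathsf P\delta_{x^{(n)}}$, for which $D\le\sup p/\inf p$.

For any $\pi\in\mathcal P(K)$, (4.1) with $f=p(\cdot,x')$ gives $\chi^2(\bar P\|\mathsf Q\mathsf P\pi)\le C\mathsf D^2(q_{\mathbf x},\pi)$. If $E$ is a permutation-invariant event, then $\mathsf R(\mathbf x,E)=\mathbb S(E)$. Two applications of Cauchy–Schwarz now give
$$\mathsf R(\mathbf x,E)\le Ce^{CN\mathsf D^2(q_{\mathbf x},\pi)}\,\bigl[(\mathsf Q\mathsf P\pi)^{\otimes N}(E)\bigr]^{1/4}.\tag{4.2}$$

**Step 2: The exact filter retains small changes in the observation.** Fix $y_1,\dots,y_{j-1}$. Write $\pi_y$ for $\pi_j$ when $y_j=y$, and $\pi_{y,y'}$ for $\pi_{j+1}$ when also $y_{j+1}=y'$. The density of $\pi_y$ is proportional to $e^{yh/\sigma_y^2}u$, where $u$ lies between two positive constants that do not depend on the history.

Let $m(y)=(\mathsf P\pi_y)(h)$. Since $\int h(x')p(x,x')\,dx'=e^{-2\pi^2\sigma_v^2}(2h(x)^2-1)$, the derivative $m'(y)$ is a fixed positive multiple of
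$$2\operatorname{Cov}_{\pi_y}(h,h^2)=\iint\bigl(h(x)-h(x')\bigr)^2\bigl(h(x)+h(x')\bigr)\,\pi_y(dx)\pi_y(dx').$$
Consider this integral with the unnormalized densities, for $y\ge0$. The region $\{h(x)+h(x')<0\}$ contributes at least $-C$. The region $\{h(x)\ge\frac34,\ \frac14\le h(x')\le\frac12\}$ contributes at least $ce^{y/\sigma_y^2}$. Hence $m'\ge c$ on some interval $Y=[y_*,y_*+1]$ that does not depend on the history.

With $g'=g(y'\mid\cdot)$, Bayes' rule gives $m(y)=\pi_{y,y'}(h/g')/\pi_{y,y'}(1/g')$. Apply (4.1) to the numerator and the denominator. For $y,\tilde y\in Y$ and $y'\in[0,1]$, this yields the first of the inequalities
$$\mathsf D(\pi_{y,y'},\pi_{\tilde y,y'})\ge c|y-\tilde y|,\qquad\mathsf D(\pi_y,\pi_{\tilde y})\le C|y-\tilde y|.\tag{4.3}$$
The second follows by differentiating the density of $\pi_y$.

**Step 3: Accuracy at two consecutive times is impossible.** Condition also on $\mathbf z_j$, so that $\mathbf x_j=\mathbf x(y)$ is a function of $y_j=y$. The next output is a function $q^+(\mathbf z,y')$ that is symmetric in the forecast $\mathbf z\sim\mathsf R(\mathbf x(y),\cdot)$. Fix $y'\in[0,1]$ and $\kappa\in(0,1]$, and define the permutation-invariant events
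$$E_y=\{\mathbf z:\mathsf D(q^+(\mathbf z,y'),\pi_{y,y'})\le\kappa N^{-1/2}\}.$$

Split $Y$ into $\lceil\sqrt N\rceil$ equal intervals. Let $I$ be one of them, with midpoint $y_I$, and let $\mathbb Q=(\mathsf Q\mathsf P\pi_{y_I})^{\otimes N}$. By (4.3), for each $\mathbf z$ the set $\{y\in I:\mathbf z\in E_y\}$ has diameter at most $C\kappa N^{-1/2}$. Therefore $|I|^{-1}\int_I\mathbb Q(E_y)\,dy\le C\kappa$.

If $y\in I$ and $\mathsf D(q_{\mathbf x(y)},\pi_y)\le N^{-1/2}$, then $\mathsf D(q_{\mathbf x(y)},\pi_{y_I})\le CN^{-1/2}$. So (4.2) and Jensen's inequality give
$$\frac1{|I|}\int_I\mathbf 1\{\mathsf D(q_{\mathbf x(y)},\pi_y)\le N^{-1/2}\}\,\mathsf R(\mathbf x(y),E_y)\,dy\le C\kappa^{1/4}.$$
Fix $\kappa$ so that the right side is at most $1/2$. Because $|h|\le1$, the conditional density of $(y_j,y_{j+1})$ is at least a positive constant on $Y\times[0,1]$. Integrating over this set, we find that with probability at least $c$, one of $\mathsf D(q_j,\pi_j)$ and $\mathsf D(q_{j+1},\pi_{j+1})$ exceeds $\kappa N^{-1/2}$. Hence $e_j+e_{j+1}\ge c\kappa^2/N$. ∎

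## 5 Conclusion and Future Work

The limit (1.1) holds for trained filters with finite, growing ensembles, without realizability or filter stability. The forecast noise makes this possible, since it forces every clamped filter to forget. It also sets the limits of the method. A large ensemble can remember for an exponentially long time, which reduces the information in one training trajectory. In the doubling-angle model, the same noise restricts the excess score to the order $1/N$.

Some questions remain open. We have not shown that gradient methods find a $\gamma$-minimizer, and Proposition 6 gives no rate in the network width. The initial ensemble here is independent of the truth, whereas the experiments of Bach et al. (2026) center it at the true state. Degenerate process noise is not covered. Finally, Theorem 9 concerns the worst class of analysis maps, and particular architectures may have a much larger effective sample size.

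## Appendix A. Auxiliary Results

This appendix proves the deviation bound used in Theorem 5, the one-step approximation used in Proposition 6, and the upper bound in Theorem 10.

### A.1 Deviations of the Training Objective

**Lemma 11.** *In the setting of Theorem 5, let $\hat{\mathcal L}$ be either training objective. There are random variables $Z_\theta$, $\theta\in\Theta_s$, such that $\hat{\mathcal L}(\theta)-\mathcal E(\theta)-Z_\theta$ does not depend on $\theta$, and (3.4) holds with probability at least $1-2\delta/3$.*

*Proof.* Write $n=n_{\rm eff}$. Run the best filter $\theta^\circ$ of $\Theta_s$ on the data once more, with fresh algorithmic noise, and call its output $q'_{j,m}$. For the realized objective, set
$$U_\theta=\frac1{JM}\sum_{m,j}\bigl[\mathsf S(q^\theta_{j,m},v_{j,m})-\mathsf S(q'_{j,m},v_{j,m})\bigr],\qquad Z_\theta=U_\theta-\mathbb EU_\theta.$$
For the averaged objective, use $\mathbb E[Z_\theta\mid\text{data}]$ instead. The first assertion is immediate. Comparing with $q'_j$ rather than $\pi_j$ is what avoids any mixing hypothesis on the exact filter.

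**Step 1: Blocks.** Let
$$b=\min\bigl\{J,\lceil\tau\epsilon_N^{-1}\log(12n/\delta)\rceil\bigr\},\qquad B=\frac{wb}{JM}\le\frac{2w\tau\log(12n/\delta)}n.$$
Cut each trajectory into blocks of length $b$, the last possibly shorter. Let $X_i$ be the contribution of block $i$ to $U_\theta$. Then $|X_i|\le B$.

By Lemma 2(ii), the square of the bracket in $U_\theta$ is at most $8w[\mathsf D^2(q_j^\theta,\pi_j)+\mathsf D^2(q'_j,\pi_j)]$. Cauchy–Schwarz within each block gives
$$\sum_i\mathbb EX_i^2\le8B\bigl(\mathcal E(\theta)+\mathcal E(\theta^\circ)\bigr)\le16B\mathcal E(\theta).\tag{A.1}$$

**Step 2: An exponential moment.** We claim that there is an event $\Omega_0$, common to all $\theta$, with $\mathbb P(\Omega_0)\ge1-\delta/3$ and
$$\mathbb E[\mathbf 1_{\Omega_0}e^{tZ_\theta}]\le\exp\bigl(48Bt^2\mathcal E(\theta)+1\bigr)\qquad\text{for }|t|\le1/(3B).\tag{A.2}$$
If $b=J$, the blocks are independent. Then (A.2) holds with $\Omega_0$ the whole space, by (A.1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$.

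Suppose that $b<J$. There are at most $2n$ blocks in total, and both $\beta(b)$ and $\varphi:=2(1-\epsilon_N)^b$ are at most $\delta/(6n)$. Sort the blocks into three classes by their position modulo 3. Let $V_i$ be the data in block $i$ and in the preceding block of its trajectory, if there is one. Within a class, consecutive $V_i$ on a trajectory are at least $b$ steps apart.

Berbee's (1979) coupling states the following. If each term of a sequence has $\beta$-mixing coefficient at most $\beta$ with its predecessors, then auxiliary randomization yields independent variables with the same marginals, each differing from its original with probability at most $\beta$. Apply this to the $V_i$ of each class. Let $\Omega_0$ be the event that every copy agrees with its original. It does not involve $\theta$ or the algorithmic noise, and $\mathbb P(\Omega_0^c)\le2n\beta(b)\le\delta/3$.

Let $G_i(V_i)$ be the supremum of the conditional mean of $e^{3tX_i}$ given the data, taken over the two ensembles entering the preceding block. For a first block, use the actual conditional mean. The oscillation of $e^{3tX_i}$ is less than 3, so Lemma 3(i) gives $G_i\le\mathbb E[e^{3tX_i}\mid\text{data}]+3\varphi$. Hence
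$$\mathbb EG_i\le\exp\bigl(3t\,\mathbb EX_i+9t^2\,\mathbb EX_i^2+3\varphi\bigr).$$
Within one class, the Markov property gives $\mathbb E[\prod_ie^{3tX_i}\mid\text{data}]\le\prod_iG_i(V_i)$. On $\Omega_0$ we may replace the $V_i$ by their independent copies, so
$$\mathbb E\Bigl[\mathbf 1_{\Omega_0}\prod_ie^{3tX_i}\Bigr]\le\prod_i\mathbb EG_i.$$
Hölder's inequality over the three classes, together with (A.1) and $2n\varphi\le1$, proves (A.2). By conditional Jensen, (A.2) also holds for $\mathbb E[Z_\theta\mid\text{data}]$.

**Step 3: A union bound.** Let $u=\log(18k/\delta)$. Apply Markov's inequality to (A.2) with $|t|=\min\{1/(3B),\sqrt{u/(48B\mathcal E(\theta))}\}$. This gives
$$\mathbb P\Bigl(\Omega_0,\ |Z_\theta|>2\sqrt{48Bu\mathcal E(\theta)}+3Bu\Bigr)\le2e^{1-u}\le\frac\delta{3k}.$$
Sum over $\Theta_s$ and use $Bu\le2r$. ∎

### A.2 One-Step Approximation by Networks

An analysis map can obtain random numbers from the perturbed observations. Define
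$$U(z)=\Phi\bigl([\hat y-h(\hat v)]_1/\sqrt{\Gamma_{11}}\bigr).$$
Under $\mathsf R(\mathbf x,\cdot)$, the variables $U(z^{(n)})$ are independent, uniform, and independent of the forecast states.

Let $K=[-R',R']^d$. By Scheffé's lemma, $q\mapsto\mathsf Pq$ is continuous from $\mathcal P(K)$ with the weak topology to TV. Hence $\mathcal Q=\{\mathsf Pq:q\in\mathcal P(K)\}$ is compact in TV.

**Lemma 12.** *Let $\mathsf F:\mathcal Q\times\mathbb R^{d_y}\to\mathcal P(K)$ be TV-continuous in its first argument and measurable in its second. For every $\kappa>0$, some network (3.5) with clamp $K$ satisfies $\limsup_{N\to\infty}\mathbb Ee_N(y_0)\le2\kappa$, where*
$$e_N(y)=\sup_{\mathbf x\in K^N}\int W_1\bigl(q_{\mathfrak B_\theta(\mathbf z,y)},\mathsf F(\mathsf Pq_{\mathbf x},y)\bigr)\,\mathsf R(\mathbf x,d\mathbf z).$$

*Proof.* Partition $K$ into finitely many cells $K_l$ of diameter at most $\kappa$, and choose $a_l\in K_l$. Split $[0,1]$ into consecutive intervals of lengths $\mathsf F(\nu,y)(K_l)$. Let $T_\nu(z,y)=a_l$ when $U(z)$ lies in the $l$-th interval. Since $U$ is also uniform under the normalization of $\bar\rho$, the map $\nu\mapsto T_\nu(\cdot,y)\in L^1(\bar\rho)$ is continuous for every $y$.

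We approximate $T$ in the seminorm
$$\mathbb E\sup_{\nu\in\mathcal Q}\int\|T_\nu(z,y_0)\|\,\bar\rho(dz)$$
in four stages, each with arbitrarily small error.

1. Replace $T$ by a finite sum $\sum_i\psi_i(\nu)T_{\nu_i}(z,y)$, where $(\psi_i)$ is a fine continuous partition of unity on $\mathcal Q$ and $\nu_i$ lies in the support of $\psi_i$. The error is small by uniform continuity for each $y$ and dominated convergence.
2. Replace each $T_{\nu_i}$ by a bounded continuous function. Such functions are dense in $L^1(\bar\rho\otimes\operatorname{Law}(y_0))$.
3. Replace each $\psi_i$ by a polynomial in $f(\nu)=\int F_1\,d\nu$, where $F_1$ lists finitely many ramps $\hat v\mapsto\min\{1,(u\cdot\hat v+t)_+\}$. Ramps separate probability measures by the Cramér–Wold theorem, so Stone–Weierstrass applies. The result is $\Xi(z,y,f(\nu))$ with $\Xi$ continuous, and $F_1$ is a ReLU network.
4. Project onto $K$, which does not increase the distance to $T$. Then approximate $\Xi-\hat v$ by a ReLU network $F_2$, uniformly on a large compact set (Leshno et al., 1993). Outside that set the projected error is at most $\operatorname{diam}K$, on a set of $(z,y)$ of small measure.

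We obtain a network for which $\operatorname{pr}_{R'}(\hat v+F_2(z,y,f(\nu)))$ is within $\kappa$ of $T$.

Now fix $\mathbf x$ and let $\nu=\mathsf Pq_{\mathbf x}$. The empirical feature vector has mean $f(\nu)$ and variance $O(1/N)$. As $F_2$ is Lipschitz, replacing it by $f(\nu)$ costs $O(N^{-1/2})$ in expected $W_1$. The average law of the $z^{(n)}$ is $\mathsf Q\nu\le\bar\rho$. Replacing the outputs by $T_\nu(z^{(n)},y)$ therefore contributes at most $\kappa$ to $\mathbb Ee_N(y_0)$.

These last outputs are independent samples from a law on $\{a_l\}$ that is within $\kappa$ of $\mathsf F(\nu,y)$ in $W_1$. Their sampling error is $O(N^{-1/2})$. Both $O(N^{-1/2})$ terms are uniform in $\mathbf x$ and $y$. ∎

### A.3 The Bootstrap Filter as an Analysis Map

The following argument is that of Del Moral and Guionnet (2001), included for completeness.

**Lemma 13.** *In the setting of Theorem 10, some analysis map satisfies $\sup_j\mathbb E\mathsf D^2(q_j,\pi_j)\le C/N$.*

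*Proof.* Let $\mathfrak B(z;y,\rho)$ be the $U(z)$-quantile of the forecast states weighted by $g(y\mid\cdot)$. This is the bootstrap particle filter. Let $\bar q_i$ be the exact update of $q_{i-1}$, with $\bar q_0=\mu$. Condition on the data and on $q_{i-1}$. For $|f|\le1$, the forecast and resampling errors give
$$\|(q_i-\bar q_i)(f)\|_{L^2}\le Ce^{C|y_i|}N^{-1/2},$$
because $\sup_vg(y\mid v)/\inf_vg(y\mid v)\le Ce^{C|y|}$.

The exact filter map from time $i$ to time $j$ has the form $\mathsf F_{i,j}(\nu)(f)=\nu(G\,Sf)/\nu(G)$. Here $G$ is the likelihood of $y_{i+1},\dots,y_j$ given $v_i$, and $S$ is the transition kernel conditioned on these observations.

Let $\varrho=\sup p/\inf p$. Then $\sup G\le\varrho\inf G$, and each conditioned one-step kernel dominates $\varrho^{-1}$ times a probability measure that does not depend on the starting point. So $Sf$ has oscillation at most $2(1-1/\varrho)^{j-i}$. Telescoping gives
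$$q_j(f)-\pi_j(f)=\sum_{i=0}^j\frac{(q_i-\bar q_i)\bigl(G\,[Sf-\mathsf F_{i,j}(\bar q_i)(f)]\bigr)}{q_i(G)}.$$
Since $\mathbb Ee^{C|y_0|}<\infty$ for every $C$, the $i$-th term has $L^2$ norm at most $C(1-1/\varrho)^{j-i}N^{-1/2}$. Sum over $i$, take $f=\mathbf 1_{[0,t]}$, and integrate the squared error over $t\in[0,1]$. ∎
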